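\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{external}{Theorem}
\renewcommand{\theexternal}{C\arabic{external}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\WD}{\mathrm{W}_2}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\BL}{BL}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\covol}{covol}

\title{Close in Signature, Close in Law -- Sharp Rates for the Signature MMD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signature kernel is a standard tool for comparing laws of stochastic processes. Its mean embedding is the expected signature, and the associated maximum mean discrepancy (MMD) serves both as a test statistic and as a training loss. Much is known about when a vanishing signature MMD forces two laws to coincide, but these results do not say how close the laws are when the MMD is merely small. We answer this question, up to constants, for the Wiener measure. Over all laws within signature MMD $\eps$ of it, the largest Wasserstein distance on $L^2[0,1]$ is of order $\log\log(1/\eps)/\sqrt{\log(1/\eps)}$. Over all laws that reproduce its expected signature up to level $N$, the order is $\sqrt{\log N/N}$. No regularity or tail condition is placed on the competing law. With one more factor $\log\log(1/\eps)$, respectively $\log N$, the upper bounds hold for every It\^o process with bounded coefficients. As an application, we find the separation rate of a signature MMD goodness-of-fit test and show that no test improves on it by more than an iterated logarithm of the sample size.
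\end{abstract}

\section{INTRODUCTION}

The signature of a path, the collection of its iterated integrals, provides a canonical feature map for sequential data. The corresponding kernel \citep{kiraly} can be evaluated without truncation \citep{salvi}, and its maximum mean discrepancy \citep[MMD;][]{gretton} compares two stochastic processes through their expected signatures. Signature MMDs are used for two-sample testing \citep{chevober,alden}, for validating economic scenario generators \citep{andres}, and for training neural stochastic differential equations \citep{issa}. Matching the expected signature of Brownian motion up to a given level is also the defining property of cubature on Wiener space \citep{lyonsvictoir}.

These applications are justified by uniqueness theorems. The expected signature determines the law of the signature when that law has compact support \citep{fawcett}, when the radius of convergence is infinite \citep{chevlyons}, and, by recent work, when the radius is positive (\citealp{zhao}; see also \citealp{liu}). A normalized signature kernel is characteristic, although convergence in its MMD need not imply weak convergence \citep{chevober}. Methods of moments for weak convergence are given by \citet{chevlyons} and, for cubatures of growing degree, by \citet{arcane}. Density of signature functionals in $L^p$ is proved by \citet{orthogonal}.

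All these guarantees are qualitative, whereas a test or a training run only certifies that the MMD is small. What does a signature MMD of size $\eps$ imply about the laws? On $\R^d$, such questions are answered by Jackson-type theorems \citep{newman}, by moment comparison inequalities \citep{kong}, and by bounds on Wasserstein distances in terms of MMDs \citep{vayer}. Path space adds two difficulties. The dimension is infinite, so a fixed number of signature levels has to be shared among all time scales. Moreover, the value of a path at an interior time is not a linear functional of any truncated signature, so the moments of the finite-dimensional marginals are not available. We are not aware of an earlier rate for the Wiener measure, which is the basic reference law of the area.

This paper makes three \textbf{contributions}.
\begin{enumerate}
\item We prove that every law whose expected signature is sufficiently close to the Brownian one up to level $N$ lies within Wasserstein distance $O(\sqrt{\log N/N})$ of the Wiener measure (Theorem~\ref{th:wiener}). The bound extends to sub-Gaussian reference processes at the price of a logarithm (Theorem~\ref{th:general}), and it has a matching lower bound (Theorem~\ref{th:lower}).
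\item We deduce the exact order of the modulus of continuity that converts signature MMD into Wasserstein distance at the Wiener measure (Theorem~\ref{th:modulus}).
\item We obtain the separation rate of a signature MMD goodness-of-fit test against unrestricted alternatives, together with a lower bound for all tests (Theorem~\ref{th:test}).
\end{enumerate}
Section~\ref{sec:notations} fixes the notation, Section~\ref{sec:mmd} recalls the signature MMD, and Section~\ref{sec:results} states the results. All proofs are in the supplement.

\section{NOTATIONS}\label{sec:notations}

The dimension $d\ge1$ is fixed. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $d$ and on the constant $\kappa$ in \eqref{eq:SG} below, and $a\asymp b$ if $a\lesssim b\lesssim a$. Paths $x:[0,1]\to\R^d$ are continuous and start at $0$, and $\|x\|^2=\int_0^1|x_t|^2\d t$. Time is adjoined as the zeroth coordinate, $x^0_t=t$.

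For a piecewise linear path and a word $w=c_1\cdots c_a$ of length $|w|=a$ in the letters $\{0,\dots,d\}$, the signature coordinate over $[s,t]$ is
\[
S^w_{s,t}=\int_{s<t_1<\dots<t_a<t}\d x^{c_1}_{t_1}\cdots\d x^{c_a}_{t_a}.
\]
The empty word gives $1$, and $S=(S^w_{0,1})_w$. Let $\X$ be the set of pairs $(x,S)$ with $\sum_w(S^w)^2<\infty$ that are limits of piecewise linear paths and their signatures, uniformly in $x$ and coordinatewise in $S$. This is a standard Borel space. It contains the paths of bounded variation, the geometric rough paths, and almost every Stratonovich lift of a continuous semimartingale \citep{friz}. We write $x$ for an element of $\X$ and $S(x)$ for its second component. A \emph{law} is a probability measure on $\X$.

Two laws are compared through the Wasserstein and bounded Lipschitz distances
\[
\WD(\P,\Q)=\inf_{X\sim\P,\,X'\sim\Q}\big(\E\|X-X'\|^2\big)^{1/2},
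\qquad
\BL(\P,\Q)=\sup_F|\E_\P F-\E_\Q F|.
\]
The infimum is over couplings, and the supremum is over $[0,1]$-valued functions of the path that are $1$-Lipschitz for $\|\cdot\|$. Thus $\BL\le\WD$. We also write $\WD$ for the Wasserstein distance between (the distributions of) random vectors in a Euclidean space, and $\KL$ for the Kullback--Leibler divergence.

\section{SIGNATURE MMD}\label{sec:mmd}

\subsection{Kernel and Discrepancies}

The signature kernel is $k(x,y)=\sum_wS^w(x)S^w(y)$. If $\sqrt{k(X,X)}$ is integrable under $\P$ and $\Q$, then
\[
\MMD^2(\P,\Q)=\sum_w\big(\E_\P S^w-\E_\Q S^w\big)^2 .
\]
Our upper bounds use only the truncated discrepancy
\[
\eps_N(\P,\Q)=\max_{|w|\le N}\big|\E_\P S^w-\E_\Q S^w\big|\ \le\ \MMD(\P,\Q).
\]
Either quantity is set to $\infty$ when the integrability it requires fails.

\subsection{Reference Laws}

Let $\W$ be the law of standard Brownian motion with its Stratonovich signature. Its mean embedding is the tensor exponential $\exp(e_0+\frac12\sum_{c=1}^de_c\otimes e_c)$ \citep{fawcett,lyonsvictoir}. The MMD between a sample and $\W$ can therefore be evaluated without simulating Brownian paths \citep{cass}.

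In this exponential, a word of length $2a$ has a coefficient in $[0,1/a!]$. By the shuffle identity, $(S^w)^2$ is a sum of $\binom{2a}{a}\le4^a$ coordinates of length $2a$ when $|w|=a$. Hence
\begin{equation}\label{eq:brownian}
\E_\W\sum_{|w|=a}(S^w)^2\le\frac{(4d+4)^a}{a!},\qquad \E_\W k(X,X)\le B_d:=e^{4d+4}.
\end{equation}

More generally, we call a law $\Q$ \emph{sub-Gaussian} if, for some $\kappa$,
\begin{equation}\label{eq:SG}
\Big(\E_\Q\Big|\int_0^1f_t\cdot\d X_t\Big|^p\Big)^{1/p}\le\kappa\sqrt p\,\|f\|
\end{equation}
for all $p\ge2$ and all deterministic step functions $f:[0,1]\to\R^d$. The law $\W$ satisfies \eqref{eq:SG} with $\kappa=1$. By the exponential martingale inequality, every It\^o process with bounded drift and bounded volatility is sub-Gaussian.

\section{RESULTS}\label{sec:results}

Section~\ref{sec:moments} treats finitely many signature levels. Section~\ref{sec:consequences} turns to the full MMD and to testing.

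\subsection{From Signature Moments to Wasserstein Distance}\label{sec:moments}

\begin{theorem}[Moment comparison -- Wiener measure]\label{th:wiener}
There are $C$ and $N_0$, depending only on $d$, such that for every $N\ge N_0$ and every law $\P$ with $\eps_N(\P,\W)\le N^{-4N}$,
\[
\WD(\P,\W)\le C\sqrt{\frac{\log N}{N}}.
\]
\end{theorem}

The exponent $1/2$ does not depend on Gaussianity or on independence of the increments.

\begin{theorem}[Moment comparison -- sub-Gaussian reference]\label{th:general}
Let $\Q$ satisfy \eqref{eq:SG}. There are $C$ and $N_0$, depending only on $d$ and $\kappa$, such that for every $N\ge N_0$ and every law $\P$ with $\eps_N(\P,\Q)\le N^{-4N}$,
\[
\WD(\P,\Q)\le C\,\frac{(\log N)^{3/2}}{\sqrt N}.
\]
\end{theorem}

\noindent\textbf{Remarks:}
\begin{itemize}[leftmargin=1.3em]
\item Both proofs sample the path at about $N/\log N$ random times. The joint moments of these times and of the sampled values are linear in the expected signature. Adding band-limited noise then makes the two sampled vectors almost equal in distribution. Sharing the bandwidth equally among the dyadic scales gives Theorem~\ref{th:general}.
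\item For Theorem~\ref{th:wiener} we build one coupling per scale, each spending a constant fraction of the whole bandwidth on that scale, and then merge the couplings. Merging is possible because Brownian increments and their random durations are \emph{jointly} log-concave. We do not know whether the extra logarithm in Theorem~\ref{th:general} is needed.
\item The norm $\|\cdot\|$ cannot be replaced by the uniform norm. Let a path move to $He_1$ and back during $[0,\eta]$ and then follow a Brownian motion. Its expected signature is
$e^{\eta e_0/2+He_1}e^{\eta e_0/2-He_1}e^{(1-\eta)(e_0+\frac12\sum_ce_c\otimes e_c)}$.
For every height $H$, its MMD to $\W$ tends to $0$ with $\eta$.
\end{itemize}

The next result shows that Theorem~\ref{th:wiener} is sharp, including its logarithm, even for the weaker distance $\BL$.

\begin{theorem}[Matching lower bound]\label{th:lower}
There is an absolute constant $c>0$ such that for every $N\ge N_0(d)$ some law $\P$ satisfies
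\begin{equation}\label{eq:lower}
\eps_N(\P,\W)=0,\qquad \BL(\P,\W)\ge c\sqrt{\frac{\log N}{N}},
\end{equation}
as well as $\MMD(\P,\W)\le N^{-N/4}$ and $\E_\P k(X,X)\le3B_d$. There is also a law supported on finitely many piecewise linear paths that satisfies \eqref{eq:lower}.
\end{theorem}

\noindent\textbf{Remark:} In the terminology of \citet{lyonsvictoir}, where the letter $0$ counts twice, a cubature of degree $2N$ has $\eps_N=0$. Conversely, the last law in Theorem~\ref{th:lower} is a cubature of degree $N$. The worst Wasserstein error of a degree-$N$ cubature on Wiener space is therefore of exact order $\sqrt{\log N/N}$.

\subsection{Stability of the Signature MMD and Goodness of Fit}\label{sec:consequences}

\begin{theorem}[Modulus of continuity of the signature MMD]\label{th:modulus}
For all sufficiently small $\eps>0$,
\[
\sup\big\{\WD(\P,\W):\MMD(\P,\W)\le\eps\big\}\ \asymp\ \frac{\log\log(1/\eps)}{\sqrt{\log(1/\eps)}},
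\]
and the same holds with $\BL$ in place of $\WD$. If $\Q$ satisfies \eqref{eq:SG} and $\MMD(\P,\Q)\le\eps$, then
$\WD(\P,\Q)\lesssim(\log\log(1/\eps))^2/\sqrt{\log(1/\eps)}$.
\end{theorem}

Since $\P$ is unrestricted, Theorem~\ref{th:modulus} applies to empirical measures. Let $\P_K$ be the empirical measure of $K$ independent paths drawn from $\P$. For $\alpha\in(0,1/5)$, consider the test that rejects $\P=\W$ when
\begin{equation}\label{eq:test}
\MMD^2(\P_K,\W)>\frac{B_d}{\alpha K}.
\end{equation}

\begin{theorem}[Separation rate of the signature test]\label{th:test}
The test \eqref{eq:test} has level $\alpha$. Put $r_K=\log\log K/\sqrt{\log K}$. There are $c,C,K_0>0$, depending only on $d$ and $\alpha$, such that the following hold for $K\ge K_0$.
\begin{enumerate}[label=(\roman*)]
\item Every $\P$ with $\BL(\P,\W)\ge Cr_K$ is rejected with probability at least $1-\alpha$.
\item Some $\P$ with $\BL(\P,\W)\ge cr_K$ is rejected with probability at most $4\alpha$.
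\item For any test of level $\alpha$ based on $K$ paths, some $\P$ with $\BL(\P,\W)\ge c/\sqrt{\log K}$ is rejected with probability at most $\alpha+1/K$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks:}
\begin{itemize}[leftmargin=1.3em]
\item Part (i) does not require $\P$ to have a mean embedding, although the kernel is unbounded.
\item By part (iii), the logarithmic speed is a feature of path space. Using the signature kernel costs at most a factor $\log\log K$.
\end{itemize}

\appendix
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section~\ref{sec:proofs} proves the five theorems. Two lemmas that do not involve paths are proved in Section~\ref{sec:aux}, and the quoted results are listed in Section~\ref{sec:external}.

\section{PROOFS}\label{sec:proofs}

In Sections~\ref{sec:sampling}--\ref{sec:upper}, $\Q$ satisfies \eqref{eq:SG}, $\eps_N(\P,\Q)\le N^{-4N}$, and $N$ is large in terms of $d$ and $\kappa$. We repeatedly use that a coupling of functions of two random elements extends, by conditioning, to a coupling of the elements themselves.

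\subsection{Sampling at Random Times}\label{sec:sampling}

Let $\Sigma_r=\{0=\tau_0<\tau_1<\dots<\tau_r=1\}$, with the Lebesgue measure $\d\tau=\d\tau_1\cdots\d\tau_{r-1}$. Put $\Delta_\ell\tau=\tau_\ell-\tau_{\ell-1}$ and $\Delta_\ell x=x_{\tau_\ell}-x_{\tau_{\ell-1}}$. For a polynomial $R$ in the variables $\Delta_\ell\tau$ and $\Delta_\ell x^c$, let $[R]$ be the sum of the absolute values of its coefficients. Note that $[R_1R_2]\le[R_1][R_2]$.

\begin{lemma}[Polynomials of increments]\label{lem:poly}
If $\deg R+r-1\le N$, then $I_R(x)=\int_{\Sigma_r}R\,\d\tau$ satisfies
\[
|\E_\P I_R-\E_\Q I_R|\le(\deg R)!\,[R]\,\eps_N(\P,\Q).
\]
\end{lemma}

\begin{proof}
For a piecewise linear path and words $w_1,\dots,w_r$, Fubini's theorem gives
\[
\int_{\Sigma_r}\prod_{\ell=1}^rS^{w_\ell}_{\tau_{\ell-1},\tau_\ell}\,\d\tau=S_{0,1}^{w_1\,0\,w_2\,0\cdots0\,w_r}.
\]
A product of $a$ increments over one interval is a sum of $a!$ signature coordinates of length $a$ over that interval, one for each ordering of the factors. So if $R$ is a monomial of degree $a$, then $I_R$ is a sum of at most $a!$ coordinates of length $a+r-1$. This identity passes to the limits that define $\X$. The claim follows by linearity.
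\end{proof}

Put
\[
m=2^J,\qquad D=(d+72)J,\qquad n=mD,
\]
where $J$ is the largest integer for which $2n\le N$. Then $n$ is even, $n\asymp N$, $J\asymp\log N$, and $1/m\asymp J/n$.

Let $\tau\in\Sigma_m$ have the Dirichlet density $\frac{(n-1)!}{((D-1)!)^m}\prod_\ell(\Delta_\ell\tau)^{D-1}$, and let $X\sim\P$ be independent of $\tau$. Define
\[
Z=\big(\sqrt n\,\tau_\ell,\ X_{\tau_\ell}\big)_{\ell=1}^m\in(\R^{d+1})^m,\qquad
\bar X_t=X_{\tau_\ell}\quad\text{for }t\in(\tau_{\ell-1},\tau_\ell].
\]
Define $\tau',X',Z',\bar X'$ in the same way with $X'\sim\Q$. The space $(\R^{d+1})^m$ carries the norm $|z|^2=\frac1m\sum_\ell|z_\ell|^2$. Its dimension $M=(d+1)m$ is at most $n$.

The Dirichlet density is a monomial of degree $n-m$ with coefficient at most $n^n\le N^{N/2}$. Lemma~\ref{lem:poly} therefore gives
\begin{equation}\label{eq:transfer}
|\E R(\tau,X)-\E R(\tau',X')|\le N^{-5N/2}[R]\qquad\text{whenever }\deg R\le n .
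\end{equation}
These expectations exist by Tonelli's theorem, since $|R|$ is bounded by a nonnegative polynomial of degree $n$. We also need
\begin{equation}\label{eq:apriori}
\E|Z|^4\lesssim n^2,\qquad\E\|X\|^4\lesssim1,\qquad\E\|X-\bar X\|^2\lesssim1/m,
\end{equation}
and the same bounds for the primed variables. The primed bounds follow from \eqref{eq:SG} and $\E(\Delta_\ell\tau)^2\le2/m^2$. They transfer to $\P$ as follows.
\begin{itemize}[leftmargin=1.3em]
\item For the first bound, use \eqref{eq:transfer}, noting that $[\,|Z|^4\,]$ is polynomial in $N$.
\item For the second, use $\|x\|^4\le\int_0^1|x_t|^4\d t$ and Lemma~\ref{lem:poly} with $r=2$.
\item For the third, write $\|X-\bar X\|^2=\sum_\ell\int_{\tau_{\ell-1}}^{\tau_\ell}|X_{\tau_\ell}-X_t|^2\d t$ and regard $t$ as an extra point of the partition. After integration over $\tau$, each of the $m$ terms is an $I_R$ with $r=m+1$, $\deg R=n-m+2\le n$ and $[R]\le d\,2^Dn^n$. The total error is at most $m\,n!\,d\,2^Dn^nN^{-4N}\le1/m$.
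\end{itemize}

\begin{lemma}[From samples to paths]\label{lem:lift}
$\WD^2(\P,\Q)\lesssim1/m+\WD^2(Z,Z')$.
\end{lemma}

\begin{proof}
Extend an optimal coupling of $Z$ and $Z'$ to $(\tau,X)$ and $(\tau',X')$. Let $\mathcal G$ be the event that all spacings of $\tau$ and $\tau'$ lie in $[\frac1{2m},\frac2m]$. Dirichlet spacings are independent $\mathrm{Gamma}(D)$ variables divided by their sum. By Chernoff's bound, each such variable leaves $[\frac23D,\frac43D]$ with probability at most $2e^{-D/24}$. Hence $\Pr(\mathcal G^c)\le4me^{-3J}\le4m^{-2}$. The Cauchy--Schwarz inequality and \eqref{eq:apriori} give $\E[\|X-X'\|^2\mathbf 1_{\mathcal G^c}]\lesssim1/m$.

Let $\psi$ be the piecewise linear bijection of $[0,1]$ with $\psi(\tau_\ell)=\tau'_\ell$. On $\mathcal G$ its slopes lie in $[1/4,4]$. Decompose
\[
X-X'=(X-\bar X)+(\bar X-\bar X'\circ\psi)+(\bar X'-X')\circ\psi+(X'\circ\psi-X').
\]
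On $\mathcal G$, the squared norm of the second term is at most $2|Z-Z'|^2$, and that of the third is at most $4\|\bar X'-X'\|^2$. The first and third terms are thus controlled by \eqref{eq:apriori}.

For the fourth term, put $H_t=\sup_{s\in[0,1]}\{|X'_s-X'_t|^2-n(s-t)^2\}$. On $\mathcal G$,
\[
\|X'\circ\psi-X'\|^2\le\int_0^1H_t\,\d t+n\int_0^1|\psi(t)-t|^2\d t\le\int_0^1H_t\,\d t+4|Z-Z'|^2 .
\]
It remains to bound $\E H_t$. Let $A_i=\sup_{|s-t|\le2^i/n}|X'_s-X'_t|^2$. By \eqref{eq:SG} and Theorem~\ref{ex:kolmogorov}, $\E A_i^3\lesssim(2^i/n)^3$. Since $(a-b)_+\le a^3/b^2$ for $a\ge0$ and $b>0$,
\[
\E H_t\le\E A_0+\sum_{i\ge1}\E\Big(A_i-\frac{4^{i-1}}n\Big)_+\lesssim\frac1n+\sum_{i\ge1}\frac{8^i}{n^3}\cdot\frac{n^2}{16^i}\lesssim\frac1n.\qedhere
\]
\end{proof}

\subsection{Band-Limited Smoothing}

In each of the $d+1$ components we use the discrete Haar basis. For $0\le j<J$, split $\{1,\dots,m\}$ into $2^j$ consecutive blocks of equal size. Each block gives a vector of \emph{level} $j$, equal to $2^{j/2}$ on its first half, to $-2^{j/2}$ on its second half, and to $0$ elsewhere. The constant vector $1$ is assigned to level $0$. This yields an orthonormal basis $(h_i)_{i\le M}$ of $(\R^{d+1})^m$, with at most $2(d+1)2^j$ vectors of level $j$. Let $j(i)$ be the level of $h_i$, and put $\xi_i=\langle h_i,Z\rangle$ and $\xi'_i=\langle h_i,Z'\rangle$.

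\begin{lemma}[Smoothing within a bandwidth budget]\label{lem:smooth}
Put $c_0=1/(16e(1+\kappa\sqrt d))$, and let $\beta_0,\dots,\beta_{J-1}>0$ satisfy
\begin{equation}\label{eq:budget}
\sum_{j<J}2^{-j/2}\beta_j\le c_0\sqrt n .
\end{equation}
Let $\zeta$ be a random vector with independent Haar coordinates, the $i$th of which has a Schwartz density with Fourier transform supported in $[-\beta_{j(i)},\beta_{j(i)}]$. Let $\zeta$ be independent of $Z$, and let $\zeta'$ be a copy of $\zeta$ independent of $Z'$. Then $Z+\zeta$ and $Z'+\zeta'$ can be coupled so that they differ with probability at most $2\cdot4^{-n}$.
\end{lemma}

\begin{proof}
Write $b_i=\beta_{j(i)}$, and let $\Phi$ be the joint density of the coordinates of $\zeta$. Theorem~\ref{ex:bernstein} gives $\|\partial^\nu\Phi\|_{L^1}\le b^\nu$ for every multi-index $\nu$. By Taylor's formula with integral remainder, and since $n$ is even,
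\[
\Big\|\Phi(\cdot-\xi)-\sum_{|\nu|<n}\frac{(-\xi)^\nu}{\nu!}\partial^\nu\Phi\Big\|_{L^1}
\le\frac{(\sum_ib_i|\xi_i|)^n}{n!}
\le U(\xi):=\frac1{n!}\sum_{s\in\{\pm1\}^M}\Big(\sum_is_ib_i\xi_i\Big)^n .
\]
The $L^1$ distance between the densities of $Z+\zeta$ and $Z'+\zeta'$ is therefore at most
\begin{equation}\label{eq:three}
2\,\E U(\xi')+|\E U(\xi)-\E U(\xi')|+\sum_{|\nu|<n}\frac{b^\nu}{\nu!}\,\big|\E\xi^\nu-\E(\xi')^\nu\big| .
\end{equation}

Summation by parts, with $Z_0=0$, gives
\[
\xi_i=\sum_\ell g_{i,\ell}\cdot(Z_\ell-Z_{\ell-1}),\qquad g_{i,\ell}=\frac1m\sum_{\ell'\ge\ell}(h_i)_{\ell'},\qquad|g_{i,\ell}|\le2^{-j(i)/2}.
\]
For a nonconstant $h_i$, the vector $g_{i,\ell}$ vanishes unless $\ell$ lies in the block of $h_i$. So for fixed $\ell$, at most two indices $i$ contribute per level and component.

\textbf{First term of \eqref{eq:three}.} For any signs, $\sum_is_ib_i\xi'_i=\sum_\ell f_\ell\cdot(Z'_\ell-Z'_{\ell-1})$, where by \eqref{eq:budget} every component of every $f_\ell$ is at most $2c_0\sqrt n$ in absolute value. The time component contributes at most $2c_0n$ to this sum. Conditionally on $\tau'$, the space components contribute a variable of $L^n$ norm at most $2c_0\kappa\sqrt d\,n$, by \eqref{eq:SG}. The sum thus has $L^n$ norm at most $n/(8e)$. Since $n!\ge(n/e)^n$, we obtain $\E U(\xi')\le2^M8^{-n}\le4^{-n}$.

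\textbf{Other terms of \eqref{eq:three}.} We have $[b_i\xi_i]\le m\sqrt n\,2^{-j(i)/2}b_i\le mn$, so $\sum_i[b_i\xi_i]\le n^3$. Consequently
\[
[U(\xi)]\le\frac{2^nn^{3n}}{n!}\le2n^{3n},\qquad
\sum_{|\nu|<n}\frac{b^\nu[\xi^\nu]}{\nu!}\le\sum_{a<n}\frac{n^{3a}}{a!}\le3n^{3n}.
\]
By \eqref{eq:transfer} and $n^{3n}\le N^{3N/2}$, these terms add up to at most $5N^{-N}\le4^{-n}$.

Hence \eqref{eq:three} is at most $3\cdot4^{-n}$, and a maximal coupling proves the lemma.
\end{proof}

\subsection{Proofs of the Upper Bounds}\label{sec:upper}

Both proofs use the densities $\phi_L$ of Lemma~\ref{lem:bandlimited}. The Fourier transform of $\phi_L$ is supported in $[-L,L]$.

\begin{proof}[Proof of Theorem~\ref{th:general}]
Take $\beta_j=c_0\sqrt n\,2^{j/2}/J$, which satisfies \eqref{eq:budget}. Let the $i$th coordinate of $\zeta$ be a variable with density $\phi_1$, divided by $\beta_{j(i)}$. Then
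\[
\E|\zeta|^2\lesssim\sum_{j<J}2^j\beta_j^{-2}\lesssim J^3/n .
\]
In the coupling of Lemma~\ref{lem:smooth}, $Z-Z'=\zeta'-\zeta$ outside an event of probability at most $2\cdot4^{-n}$. By \eqref{eq:apriori} and the Cauchy--Schwarz inequality, this event contributes $O(n2^{-n})$ to $\E|Z-Z'|^2$. So $\WD^2(Z,Z')\lesssim J^3/n$, and Lemma~\ref{lem:lift} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:wiener}]
Now $\Q=\W$. Let $\pi_j$ be the orthogonal projection onto the Haar vectors of level $j$. Introduce a second Euclidean norm and a sequence of variances:
\[
|z|_*^2=\sum_{j<J}2^{j/2}|\pi_jz|^2,\qquad t_u=\frac{2^{-u/2}}n\quad(0\le u\le J).
\]
Let $B$ and $B'$ be standard Brownian motions for the norm $|\cdot|_*$, independent of $Z$ and of $Z'$ respectively. Put $Y_u=Z+B_{t_u}$ and $Y'_u=Z'+B'_{t_u}$. The Haar coordinates of $B_{t_u}$ are independent, and those of level $j$ have standard deviation
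\[
\sigma_{u,j}=n^{-1/2}2^{-(u+j)/4}.
\]
Let $\delta_u$ be the Wasserstein distance between $Y_u$ and $Y'_u$ for the norm $|\cdot|_*$.

\textbf{Step 1: one coupling for each scale.} We claim that
\begin{equation}\label{eq:delta}
\delta_u^2\lesssim2^{u/2}/n\qquad(0\le u\le J).
\end{equation}
Fix $u$, and set
\[
L_j=\frac{c_0}{24}\,2^{(j-u)/4-|j-u|/8},\qquad\beta_j=L_j/\sigma_{u,j}.
\]
Then $2^{-j/2}\beta_j=\frac{c_0}{24}\sqrt n\,2^{-|j-u|/8}$. Since $\sum_{a\in\mathbb Z}2^{-|a|/8}<24$, condition \eqref{eq:budget} holds.

Let each level-$j$ coordinate of $\zeta$ be $\sigma_{u,j}$ times a variable with density $\phi_{L_j}$. Couple it optimally with the same coordinate of $B_{t_u}$, independently across coordinates and independently of $Z$. As $2^{j/2}\sigma_{u,j}^2=t_u$, Lemma~\ref{lem:bandlimited} gives
\[
\E|B_{t_u}-\zeta|_*^2\lesssim t_u\Big(\sum_{j\le u}2^j\,2^{3(u-j)/4}+\sum_{j>u}2^j\,2^{-2(j-u)}\Big)\lesssim t_u2^u=\frac{2^{u/2}}n .
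\]
Do the same for the primed variables, and join the two sides by Lemma~\ref{lem:smooth}. Outside an event of probability at most $2\cdot4^{-n}$,
\[
Y_u-Y'_u=(B_{t_u}-\zeta)-(B'_{t_u}-\zeta').
\]
By \eqref{eq:apriori}, the fourth moments of $|Y_u|_*$ and $|Y'_u|_*$ are bounded by a polynomial in $n$. The exceptional event therefore contributes $O(1/n)$, and \eqref{eq:delta} follows.

\textbf{Step 2: merging the couplings.} The joint density of the increments of $\tau'$ and $X'$ is proportional to
\[
\prod_{\ell=1}^m(\Delta_\ell\tau)^{D-1-d/2}\exp\Big(-\frac{|\Delta_\ell x|^2}{2\Delta_\ell\tau}\Big)
\]
on a convex set. It is log-concave, because $D\ge1+d/2$ and $(t,x)\mapsto|x|^2/t$ is convex for $t>0$. Its affine image $Z'$ is log-concave as well. We may thus apply Lemma~\ref{lem:merge} with the norm $|\cdot|_*$. Together with \eqref{eq:delta}, it yields a single coupling in which
\begin{equation}\label{eq:all}
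\big(\E|Y_u-Y'_u|_*^2\big)^{1/2}\lesssim\sum_{v\le u+1}\frac{2^{v/4}}{\sqrt n}\lesssim\frac{2^{u/4}}{\sqrt n}\qquad\text{for all }u<J .
\end{equation}

\textbf{Step 3: reading level $j$ at stage $j$.} In this coupling, $Z-Z'=(Y_j-Y'_j)-B_{t_j}+B'_{t_j}$ for each $j<J$. By \eqref{eq:all},
\[
\E|\pi_j(Z-Z')|^2\lesssim2^{-j/2}\,\E|Y_j-Y'_j|_*^2+2^j\sigma_{j,j}^2\lesssim\frac1n .
\]
Summing over the $J$ orthogonal levels gives $\WD^2(Z,Z')\lesssim J/n$. Lemma~\ref{lem:lift} then gives $\WD^2(\P,\W)\lesssim J/n\asymp\log N/N$.
\end{proof}

\subsection{Proof of the Lower Bound}

We condition Brownian motion to have Fourier coefficients in a shifted lattice. That polynomials of low degree hardly notice this is an instance of the smoothing phenomenon for discrete Gaussians \citep{banaszczyk,micciancio}.

For $\ell\ge1$, let
\[
G_\ell(x)=\pi(\ell-\tfrac12)\int_0^1x^1_t\,\sqrt2\sin\big(\pi(\ell-\tfrac12)t\big)\d t .
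\]
Under $\W$ these Karhunen--Lo\`eve coefficients are independent standard normal variables. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\|x-y\|^2\ge\sum_\ell\frac{(G_\ell(x)-G_\ell(y))^2}{\pi^2\ell^2}.
\end{equation}
Let $V_r\le(2\pi e/r)^{r/2}$ denote the volume of the unit ball of $\R^r$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In this proof, $J=\lfloor\log_2N\rfloor$ and $\lambda=5\sqrt N$. Let $G=(G_\ell)_{\ell<2^J}$, a vector of dimension at most $N$. Split it into the blocks $G^{(j)}=(G_\ell)_{2^j\le\ell<2^{j+1}}$, $0\le j<J$.

\textbf{Step 1: the lattice.} For $r=2^j$, Theorem~\ref{ex:hlawka} provides a lattice $\Gamma_j\subset\R^r$ whose nonzero vectors have length at least $\lambda$ and whose covolume is at most $V_r\lambda^r$. The lattice
\[
\Lambda_j=\{g:\ g\cdot\omega\in2\pi\mathbb Z\text{ for all }\omega\in\Gamma_j\}
\]
has covolume at least $(2\pi)^r/(V_r\lambda^r)$. Put $\Gamma=\prod_j\Gamma_j$ and $\Lambda=\prod_j\Lambda_j$. By a packing argument, at most $(2a+3)^N$ points of $\Gamma$ have length below $(a+1)\lambda$. Hence
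\[
\theta:=\sum_{\omega\in\Gamma\setminus\{0\}}e^{-|\omega|^2/4}\le\sum_{a\ge1}\big((2a+3)e^{-25a^2/4}\big)^N\le2\cdot100^{-N}.
\]

\textbf{Step 2: approximate moment matching.} Let $\gamma$ be the standard Gaussian density. For a polynomial $p$, Poisson summation gives
\begin{equation}\label{eq:poisson}
\covol(\Lambda)\sum_{g\in s+\Lambda}p(g)\gamma(g)=\sum_{\omega\in\Gamma}\E\big[p(G)e^{-\mathrm i\omega\cdot G}\big]e^{\mathrm i\omega\cdot s}.
\end{equation}
Taking $p=1$ shows that the density of $G\bmod\Lambda$ with respect to the uniform distribution lies in $[1-\theta,1+\theta]$.

The orthonormal Hermite coefficient of $e^{-\mathrm i\omega\cdot G}$ with multi-index $\nu$ has modulus $e^{-|\omega|^2/2}|\omega^\nu|/\sqrt{\nu!}$. So for $\deg p\le N$,
\[
\big|\E[p(G)e^{-\mathrm i\omega\cdot G}]\big|\le\|p\|_{L^2(\gamma)}\,e^{-|\omega|^2/2}\Big(\sum_{a\le N}\frac{|\omega|^{2a}}{a!}\Big)^{1/2}\le2^{N/2}e^{-|\omega|^2/4}\|p\|_{L^2(\gamma)}.
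\]
Let $\E_sp$ be the mean of $p$ under the distribution on $s+\Lambda$ with weights proportional to $\gamma$. Apply \eqref{eq:poisson} to $p-\E p(G)$, and then Theorem~\ref{ex:hyper}:
\[
|\E_sp-\E p(G)|\le\frac{2^{N/2}\theta}{1-\theta}\|p\|_{L^2(\gamma)}\le3^{-N}\|p\|_{L^2(\gamma)}\le\|p\|_{L^1(\gamma)} .
\]
By the Hahn--Banach theorem, there is a Borel function $v_s$ with $|v_s|\le1$ such that
\begin{equation}\label{eq:hb}
\E[v_s(G)p(G)]=\E_sp-\E p(G)\qquad\text{whenever }\deg p\le N .
\end{equation}
In particular, $\E v_s(G)=0$.

\textbf{Step 3: the law.} Let $\W_s$ be a regular conditional law of $\W$ given $G\bmod\Lambda=s$. The coordinate $S^w$ belongs to the Wiener chaoses of order at most $|w|$. Hence $\E_\W[S^w\mid G]=p_w(G)$ for a polynomial $p_w$ of degree at most $|w|$. For almost every $s$, we have $\W_s(G\in s+\Lambda)=1$ and $\E_{\W_s}S^w=\E_sp_w$ for all $w$.

By Markov's inequality, we can fix such an $s$ for which the $\W_s$-means of both $k(X,X)$ and $\sum_{|w|>N}(S^w)^2$ are at most three times their $\W$-means. Define the probability measure
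\[
\P=\tfrac12\W_s+\tfrac12\big(1-v_s(G)\big)\W .
\]
By \eqref{eq:hb}, $\eps_N(\P,\W)=0$. The $\P$-means of the two functions above are also at most three times their $\W$-means. So \eqref{eq:brownian} gives $\E_\P k(X,X)\le3B_d$ and, for large $N$,
\[
\MMD(\P,\W)\le(1+\sqrt3)\Big(\sum_{a>N}\frac{(4d+4)^a}{a!}\Big)^{1/2}\le N^{-N/4}.
\]

\textbf{Step 4: the distance.} For $r=2^j$, put $\rho_j=r/(16e\lambda)$. The density of $G^{(j)}\bmod\Lambda_j$ is at most $2$, so
\[
\W\big(\dist(G^{(j)},s^{(j)}+\Lambda_j)\le\rho_j\big)\le\frac{2V_r\rho_j^r}{\covol(\Lambda_j)}\le2\Big(\frac{e\rho_j\lambda}r\Big)^r\le\frac18 .
\]
By Markov's inequality, with $\W$-probability at least $3/4$ this event fails for at least $J/2$ of the blocks. Let $\mathcal A=\{y:G(y)\in s+\Lambda\}$. By \eqref{eq:bessel}, each such block contributes at least $(\rho_j/(2\pi r))^2=(32e\pi\lambda)^{-2}$ to $\dist(X,\mathcal A)^2$. Put
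\[
\delta=\frac{\sqrt{J/2}}{32e\pi\lambda},\qquad F=\min\{\delta,\dist(\cdot,\mathcal A)\}.
\]
Then $\E_\W F\ge3\delta/4$. Since $\P(\mathcal A)\ge1/2$, we also have $\E_\P F\le\delta/2$. Thus $\BL(\P,\W)\ge\delta/4$, which proves \eqref{eq:lower}.

\textbf{Step 5: finitely many paths.} Let $\mathcal C$ be the convex hull of the level-$N$ truncated signatures of piecewise linear paths. By Theorem~\ref{ex:support}, its closure is the closed convex hull of the support of the truncated Brownian signature. The mean $\mu$ of the latter therefore lies in the relative interior of $\mathcal C$.

By the definition of $\X$, the vector $(\mu,\E_\P F)$ is a limit of corresponding means under finitely supported laws on piecewise linear paths. We can thus choose such a law $\P_1$, with truncated mean $\mu_1$, for which $\E_{\P_1}F\le4\delta/7$ and $8\mu-7\mu_1\in\mathcal C$. Let $\P_2$ be a law of the same kind with truncated mean $8\mu-7\mu_1$. The mixture $\frac78\P_1+\frac18\P_2$ has truncated mean $\mu$, and its mean of $F$ is at most $5\delta/8$. Its $\BL$ distance to $\W$ is at least $\delta/8$.
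\end{proof}

\subsection{Proofs for the MMD and the Test}

\begin{proof}[Proof of Theorem~\ref{th:modulus}]
Let $L=\log(1/\eps)$. For the upper bounds, apply Theorems~\ref{th:wiener} and~\ref{th:general} with the largest $N$ such that $N^{-4N}\ge\eps$. For the lower bound, apply Theorem~\ref{th:lower} with the smallest $N$ such that $N^{-N/4}\le\eps$. In both cases $N\asymp L/\log L$ and $\log N\asymp\log L$. The claims follow, since $\BL\le\WD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:test}]
If $\E_\P k(X,X)<\infty$, then
\begin{equation}\label{eq:variance}
\E\MMD^2(\P_K,\W)\le\MMD^2(\P,\W)+\frac{\E_\P k(X,X)}K .
\end{equation}
With \eqref{eq:brownian} and Markov's inequality, this gives the level.

(i) Choose an admissible $F$ with $|\E_\P F-\E_\W F|\ge\BL(\P,\W)/2$. By Chebyshev's inequality, $|\E_{\P_K}F-\E_\P F|\le(\alpha K)^{-1/2}$ with probability at least $1-\alpha$. If the test accepts, Theorem~\ref{th:modulus} applied to $\P_K$ gives $|\E_{\P_K}F-\E_\W F|\le C'r_K$, where $C'$ depends on $d$ and $\alpha$. For large $C$, these three inequalities are incompatible.

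(ii) Use the first law of Theorem~\ref{th:lower}, with the smallest $N$ such that $N^{-N/2}\le B_d/K$. Then $\BL(\P,\W)\gtrsim r_K$, and the right-hand side of \eqref{eq:variance} is at most $4B_d/K$. Markov's inequality bounds the rejection probability by $4\alpha$.

(iii) Let $r=\lceil3\log_2K\rceil+1$ and $\rho=1/(2\pi\sqrt{er})$. By \eqref{eq:bessel}, any $\|\cdot\|$-ball of radius $\rho$ has $\W$-probability at most $(2\pi)^{-r/2}V_r(\pi r\rho)^r\le2^{-r}$. If $\P$ is supported on at most $K^3$ paths, the function $\min\{\rho,\dist(\cdot,\operatorname{supp}\P)\}$ therefore shows that $\BL(\P,\W)\ge\rho/2$.

Now let $\P$ be uniform on $K^3$ independent draws from $\W$. With probability at least $1-1/K$, a sample of size $K$ from $\P$ uses distinct draws. Conditionally on this event, and averaged over $\P$, the sample has law $\W^{\otimes K}$. The average rejection probability is thus at most $\alpha+1/K$, and some realization of $\P$ satisfies the claim.
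\end{proof}

\section{AUXILIARY RESULTS}\label{sec:aux}

\begin{lemma}[Band-limited approximation of the Gaussian]\label{lem:bandlimited}
For every $L>0$ there is a Schwartz probability density $\phi_L$ on $\R$ whose Fourier transform is supported in $[-L,L]$ and which satisfies
\[
\WD^2(\phi_L,\gamma)\le C\min\{L^{-2},L^{-16}\}.
\]
Here $\gamma$ is the standard normal density and $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $g=\sqrt\gamma$. Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. For $L\ge1$, define $g_L$ by $\widehat{g_L}=\widehat g\,\chi(\cdot/L)$, and put $\phi_L=g_L^2/\|g_L\|_{L^2}^2$. The function $g_L$ is real and Schwartz, so $\phi_L$ is a density with the required Fourier support.

Since $\widehat g$ is a Gaussian function, Plancherel's theorem gives $\|(1+|x|)(g-g_L)\|_{L^2}\le CL^{-16}$ and $\|g_L\|_{L^2}\ge1/C$. By the Cauchy--Schwarz inequality, $\int(1+x^2)|\phi_L-\gamma|\le CL^{-16}$. A coupling that leaves the common mass in place has cost at most $2\int x^2|\phi_L-\gamma|$.

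For $L<1$, put $\phi_L(x)=L\phi_1(Lx)$. Its second moment is $O(L^{-2})$, so the independent coupling suffices.
\end{proof}

The next lemma combines three known ideas: sequential coupling through the chain rule \citep{marton}, coupling along increasingly precise Gaussian observations \citep{lehec,eldan}, and the contractivity of log-concave posteriors used for proximal sampling \citep{chen}.

\begin{lemma}[Merging couplings across noise levels]\label{lem:merge}
Let $Z$ and $Z'$ be square-integrable vectors in a Euclidean space, with $Z'$ log-concave. Let $B$ and $B'$ be standard Brownian motions independent of $Z$ and of $Z'$ respectively. For $t_u=t_02^{-u/2}$, put $Y_u=Z+B_{t_u}$, $Y'_u=Z'+B'_{t_u}$ and $\delta_u=\WD(Y_u,Y'_u)$. Then $(Z,B)$ and $(Z',B')$ have a coupling in which
\[
\big(\E|Y_u-Y'_u|^2\big)^{1/2}\le\delta_0+2^{1/4}\sum_{v=2}^{u+1}\delta_v\qquad\text{for all }0\le u<J .
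\]
\end{lemma}

\begin{proof}
The sequences $(Y_u)$ and $(Y'_u)$ are time reversals of Markov chains, and hence Markov. Let $\Pi_u$ and $\Pi'_u$ be their transition kernels from stage $u$ to stage $u+1$. Put $s_u=t_u-t_{u+1}$, and let $p_u$ and $q_u$ be the densities of $Y_u$ and $Y'_u$. By Bayes' formula,
\[
\Pi'_u(y,\d x)\propto q_{u+1}(x)\,e^{-|x-y|^2/(2s_u)}\d x .
\]
By Theorem~\ref{ex:prekopa}, the smooth positive density $q_{u+1}$ is log-concave. Theorem~\ref{ex:talagrand} therefore applies to $\Pi'_u(y)$ with $s=s_u$. We use it twice.

First, the logarithm of the density of $\Pi'_u(y)$ relative to $\Pi'_u(y')$ has the constant gradient $(y-y')/s_u$. Hence
\begin{equation}\label{eq:contract}
\WD\big(\Pi'_u(y),\Pi'_u(y')\big)\le|y-y'| .
\end{equation}

Second, both chains pass from stage $u+1$ back to stage $u$ by adding the same Gaussian noise. The divergence between the laws of $(Y_u,Y_{u+1})$ and $(Y'_u,Y'_{u+1})$ thus equals $\KL(p_{u+1}\|q_{u+1})$. The chain rule gives
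\[
\E\KL\big(\Pi_u(Y_u)\,\big\|\,\Pi'_u(Y_u)\big)\le\KL(p_{u+1}\|q_{u+1})\le\frac{\delta_{u+2}^2}{2s_{u+1}} .
\]
For the last inequality, write $p_{u+1}$ and $q_{u+1}$ as mixtures of Gaussians of variance $s_{u+1}$ over an optimal coupling of $Y_{u+2}$ and $Y'_{u+2}$, and use the joint convexity of $\KL$. Since $s_u/s_{u+1}=\sqrt2$, Theorem~\ref{ex:talagrand} yields
\begin{equation}\label{eq:step}
\E\,\WD^2\big(\Pi_u(Y_u),\Pi'_u(Y_u)\big)\le\sqrt2\,\delta_{u+2}^2 .
\end{equation}

Now couple $Y_0$ and $Y'_0$ optimally. Given both chains up to stage $u$, draw $(Y_{u+1},Y'_{u+1})$ from an optimal coupling of $\Pi_u(Y_u)$ and $\Pi'_u(Y'_u)$, chosen measurably \citep[Corollary~5.22]{villani}. Each chain keeps its law. By \eqref{eq:contract}, \eqref{eq:step} and Minkowski's inequality,
\[
\big(\E|Y_{u+1}-Y'_{u+1}|^2\big)^{1/2}\le\big(\E|Y_u-Y'_u|^2\big)^{1/2}+2^{1/4}\delta_{u+2}.
\]
Iterate this bound, and extend the coupling to $(Z,B)$ and $(Z',B')$ by conditioning.
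\end{proof}

\section{EXTERNAL STATEMENTS}\label{sec:external}

\begin{external}[Kolmogorov's criterion, after rescaling; \citealp{friz}, Appendix~A]\label{ex:kolmogorov}
If a continuous process satisfies $\E|X_t-X_s|^6\le A|t-s|^3$, then $\E\sup_{s,t\in I}|X_t-X_s|^6\le CA|I|^3$ for every interval $I$, with an absolute constant $C$.
\end{external}

\begin{external}[Bernstein's inequality; \citealp{boas}, Chapter~11]\label{ex:bernstein}
If $\phi\in L^1(\R)$ has Fourier transform supported in $[-b,b]$, then $\|\phi^{(a)}\|_{L^1}\le b^a\|\phi\|_{L^1}$ for all $a\ge0$.
\end{external}

\begin{external}[Preservation of log-concavity; \citealp{prekopa}]\label{ex:prekopa}
Affine images and convolutions of log-concave distributions are log-concave.
\end{external}

\begin{external}[Transport and log-Sobolev inequalities; \citealp{bakry,otto}]\label{ex:talagrand}
Let $q=e^{-V}$ be a probability density with $V$ smooth and $\nabla^2V\succeq s^{-1}I$. For every smooth positive probability density $p$ with finite second moment,
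\[
\WD^2(p,q)\le2s\KL(p\|q)\le s^2\int\big|\nabla\log(p/q)\big|^2p .
\]
\end{external}

\begin{external}[Minkowski--Hlawka; \citealp{conway}, Chapter~1]\label{ex:hlawka}
In every dimension $r$ there is a lattice sphere packing of density at least $2^{-r}$. Equivalently, for every $\lambda>0$ some lattice has minimal distance $\lambda$ and covolume at most $V_r\lambda^r$.
\end{external}

\begin{external}[Gaussian hypercontractivity; \citealp{janson}, Chapter~5]\label{ex:hyper}
A polynomial $p$ of degree at most $N$ satisfies $\|p\|_{L^4(\gamma)}\le3^{N/2}\|p\|_{L^2(\gamma)}$. By H\"older's inequality, it follows that $\|p\|_{L^2(\gamma)}\le3^N\|p\|_{L^1(\gamma)}$.
\end{external}

\begin{external}[Stroock--Varadhan support theorem for signatures; \citealp{friz}, Chapter~13]\label{ex:support}
The support of the level-$N$ truncated Stratonovich signature of time-augmented Brownian motion is the closure of the set of truncated signatures of time-augmented piecewise linear paths.
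\end{external}

\end{document}
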